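# A Charging Approach to the Optimality of Greedy Non-Anticipativity Constraint Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Christian, Vinel, Zheng and Cremaschi that their Sample Non-Anticipativity Constraint (SNAC) algorithm enforces non-anticipativity on the minimum number of scenario pairs. Any sufficient set of pairs contains disjoint parts, one for each iteration, and each part would have completed its iteration. The greedy algorithm therefore never uses more pairs. The scenario set $S$ is arbitrary, and uncertainty may be endogenous, exogenous and gradually realized. The running time bound improves from $O(|\mathcal C||S|^3)$ to $O(|\mathcal C||S|^2)$, where $\mathcal C$ is the family of permissible event sets. The proof uses one property that the original statement leaves implicit: $\mathcal C$ is closed under union. We show that the minimality claim is false without it.

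*Keywords:* Stochastic programming, Endogenous uncertainty, Non-anticipativity constraints, Greedy algorithms

## 1. Introduction

A scenario-based multistage stochastic program (MSSP) keeps a copy of its variables for every scenario. Non-anticipativity constraints (NACs) make two copies agree for as long as their scenarios cannot be told apart. When uncertainty is endogenous, the decisions determine when this period ends. When it is also gradual, a parameter may be revealed through several events, such as the successive trials of a drug. Since equality is transitive, many scenario pairs need no NACs of their own, and one would like to use as few pairs as possible.

Christian et al. (2019) proposed the greedy algorithm SNAC for this task. Their main result (their Theorem 3) states that it returns the minimum number of pairs and can be run in time $O(|\mathcal C||S|^3)$. Their optimality argument has two steps. The first is that no pair can be deleted from the output. The second is that the choices made in one iteration do not change how many pairs are needed later. The second step carries the difficulty and is only sketched. It does not follow from the refinement property cited for it (see Section 4).

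In this paper we replace both steps by a direct comparison with an arbitrary sufficient set $M$. Each iteration is charged to its own part of $M$. The argument takes two short paragraphs, and it needs neither the structure of the optimal solutions nor their size.

One qualification concerns the statement itself. Christian et al. impose no explicit condition on $\mathcal C$, although the families they describe are all closed under union. We prove sufficiency and the time bound for every $\mathcal C$, and minimality for every union-closed $\mathcal C$. For every other family that allows full realization, we construct a counterexample to minimality. The theorem is thus proved for exactly those families on which it holds for all scenario structures.

Section 1.1 discusses earlier work, and Section 2 sets out the model. Section 3 contains the proof and an illustration. Section 4 gives the counterexamples, and Section 5 concludes.

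### 1.1. Review of the Literature on Minimum NAC Sets

Goel and Grossmann (2006) removed redundant NACs when the scenario set is a Cartesian product. Colvin and Maravelias (2008) formulated the clinical trial problem that serves as the standard example of gradual realization. For general scenario sets with instantaneous realization, Boland et al. (2016) characterized the minimal sufficient sets of NACs and proved that they have a matroid structure, from which minimum sets can be found efficiently. Hooshmand and MirHassani (2016) gave an integer programming method and a graph method, and Apap and Grossmann (2017) treated endogenous and exogenous uncertainty together. As Christian et al. (2019) note, gradual realization can be recast as instantaneous realization by adding parameters. Apart from their own paper, the matroid theorem of Boland et al. is therefore the closest earlier result.

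The underlying graph problem asks for the fewest edges that make each of several given vertex sets induce a connected subgraph. It is called subset interconnection design or minimum connectivity inference, and it is NP-hard in general (see Chen et al., 2015; Bonnet et al., 2019). The usefulness of closure under intersection is known in that setting. As we recall their construction, Buchin et al. (2011) close the family of vertex sets under intersection. They then find the number of edges each set demands by counting the components formed by its subsets. Unions of event sets correspond to intersections of scenario groups, so the condition used here is a form of that idea.

The model, the algorithm and the connectivity criterion below are those of Christian et al. (2019). Our assignment of pairs to event sets is a variant of their definition of a necessary edge. Our contribution is to apply it to a competing solution instead of the algorithm's output. This removes the need for a matroid, an exchange argument, a formula for the optimum, or a comparison of different runs. No earlier result is used in our proofs.

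## 2. Problem Formulation and Background

### 2.1. MSSPs with gradual realization of uncertainty

Let $S$ be a finite set of scenarios, $\mathcal E$ a finite set of events, and $\mathcal C\subseteq 2^{\mathcal E}$ the family of permissible event sets. Events may be endogenous or exogenous. Each pair of scenarios $r,s$ has a set $\Psi(r,s)\subseteq\mathcal E$ of differentiating events. An event set $c$ *separates* $r$ and $s$ if it contains one of these events.

For each $c\in\mathcal C$, not being separated by $c$ is an equivalence relation on $S$. Its classes are the *cuts* of $c$. Two facts are immediate from the definition of separation:

- If $c\subseteq c'$, then each cut of $c'$ lies within a cut of $c$.
- A pair separated by neither $c$ nor $d$ is not separated by $c\cup d$.

Let $x_{tsc}$ collect the decision and recourse variables for period $t$, scenario $s$ and realized event set $c$. The NACs of the pair $r,s$ are

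$$
x_{trc}=x_{tsc}\qquad\text{for all } t \text{ and all } c\in\mathcal C \text{ that do not separate } r \text{ and } s. \tag{1}
$$

A set of pairs is *sufficient* if its equalities (1), on their own, imply the equalities (1) of all pairs.

The family $\mathcal C$ is *closed under union* if $c,d\in\mathcal C$ implies $c\cup d\in\mathcal C$. This holds whenever permissibility is specified by rules of the form "if $e$ has occurred, then so has $e'$", because a union of sets obeying such a rule also obeys it. This covers unrestricted events, instantaneous realization, ordered stages, exogenous information arriving period by period, and any combination of these.

For running times we count one separation test as one operation, as the analysis of Christian et al. implicitly does. We take $\mathcal C$ to be listed by cardinality.

### 2.2. An Illustrative Example

In the manufacturing example of Christian et al. (2019), two products each pass through three ordered stages. Write a scenario as $ij$, where $i$ and $j$ are the stages at which the two products fail, and the value $4$ means success. A permissible event set consists of the first $p$ stages of the first product and the first $q$ stages of the second, with $0\le p,q\le 3$. We denote it by $(p,q)$.

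Two scenarios lie in the same cut of $(p,q)$ exactly when they have the same values of $\min(i,p+1)$ and $\min(j,q+1)$. The union of $(p,q)$ and $(p',q')$ is $(\max(p,p'),\max(q,q'))$, which is again permissible.

## 3. The Proposed Proof of Optimality

### 3.1. Graph-based model and the main theorem

We regard a set $M$ of scenario pairs as the edge set of a graph on $S$. For $B\subseteq S$, let $M[B]$ be the subgraph induced on $B$.

**Lemma 1.** *A set $M$ is sufficient if and only if $M[B]$ is connected for every cut $B$ of every $c\in\mathcal C$.*

**Proof.** The equalities that $M$ imposes on the variables indexed by $c$ are those along its edges inside the cuts of $c$. If these cuts are connected, transitivity gives the equalities of all pairs in them. If a cut $B$ of $c$ is disconnected, set the variables indexed by $c$ to $1$ on one component of $M[B]$, and set all other variables to $0$. Then (1) holds for every pair in $M$ but fails for some pair in $B$. ∎

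SNAC connects the cuts greedily, starting from the largest event sets.

> **Algorithm 1** (SNAC; Christian et al., 2019)
>
> 1. Set $\mathcal N:=\emptyset$.
> 2. Visit the sets $c\in\mathcal C$ in order of non-increasing cardinality. For each cut $B$ of $c$, add to $\mathcal N$ a smallest set of edges that makes $\mathcal N[B]$ connected.
> 3. Return $\mathcal N$.

An edge reduces the number of components by at most one. The smallest sets in step 2 are therefore exactly the spanning trees on the components of $\mathcal N[B]$, which is how the step was originally described. All ties may be broken arbitrarily.

**Theorem 2.** *Algorithm 1 returns a sufficient set and can be implemented in time $O(|\mathcal C||S|^2)$. If $\mathcal C$ is closed under union, the returned set has the minimum number of pairs among all sufficient sets.*

**Proof.** Every cut is made connected and no edge is ever removed, so the output is sufficient.

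For minimality, let $M$ be any sufficient set. For $c\in\mathcal C$, let $M_c$ consist of the edges of $M$ that are not separated by $c$ but are separated by every permissible $c'\supsetneq c$. These sets are pairwise disjoint: an edge in $M_c\cap M_d$ is not separated by the permissible set $c\cup d$, so $c=c\cup d=d$.

Suppose the algorithm is about to treat a cut $B$ of $c$. An edge of $M[B]$ that is not in $M_c$ lies in a cut of some $c'\supsetneq c$. That cut is contained in $B$ and was connected earlier, so the ends of the edge are already joined by a path in $\mathcal N[B]$. Since $M[B]$ is connected, adding the edges of $M_c[B]$ would therefore make $\mathcal N[B]$ connected. The algorithm adds a smallest set that does so. Summing over the disjoint cuts of $c$, and then over $c$, gives

$$
|\mathcal N|\le\sum_{c\in\mathcal C}|M_c|\le|M|. \tag{2}
$$

For the running time, store $\mathcal N$ as an adjacency matrix. For each $c$, testing all pairs yields the cuts in time $O(|S|^2)$. In a cut $B$, a graph search finds the components in time $O(|B|^2)$, and we join one of them to each of the others. Since $\sum_B|B|^2\le|S|^2$, each $c$ costs $O(|S|^2)$. ∎

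**Remark 1.** Christian et al. also describe a parallel version, in which a cut of $c$ is connected without regard to edges added for other event sets of the same cardinality. The proof applies unchanged, because it relies only on edges present once the strictly larger event sets have been treated.

**Remark 2.** Suppose the pairs have nonnegative costs, such as the number of constraints each one generates, and step 2 adds a cheapest connecting set. The same proof, with cost in place of cardinality, shows that the output has minimum cost.

**Remark 3.** Closure under union is used only for the second inequality in (2). For an arbitrary $\mathcal C$, suppose each pair has at most $\mu$ inclusion-maximal permissible sets that do not separate it. Then each edge lies in at most $\mu$ of the sets $M_c$, so the output is within a factor $\mu$ of the minimum.

### 3.2. Illustration of the Argument for the Manufacturing Example

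Take the six scenarios $S=\{11,21,41,32,33,43\}$ used by Christian et al. The table compares one run of the algorithm with the sufficient set $M$ formed by the six edges in the last column. At every event set not listed, nothing is added and $M_c$ is empty.

| $c$ | Cuts with more than one scenario | Added to $\mathcal N$ | $M_c$ |
|---|---|---|---|
| $(2,3)$ | $\{33,43\}$ | 33–43 | 33–43 |
| $(1,3)$ | $\{21,41\}$, $\{33,43\}$ | 21–41 | 21–41 |
| $(3,1)$ | $\{32,33\}$ | 32–33 | 32–33 |
| $(0,3)$ | $\{11,21,41\}$, $\{33,43\}$ | 11–21 | 11–41 |
| $(3,0)$ | $\{32,33\}$, $\{41,43\}$ | 41–43 | 41–43 |
| $(2,1)$ | $\{32,33,43\}$ | none | 32–43 |

At $(0,3)$ the algorithm chooses an edge outside $M$. That choice is charged to the edge 11–41, which would have served equally well. The run ends with five edges.

## 4. Necessity of Closure under Union

We now show that the hypothesis on $\mathcal C$ cannot be weakened. We assume $\mathcal E\in\mathcal C$, that is, full realization is permissible.

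**Proposition 3.** *Suppose $\mathcal C$ contains $\mathcal E$ and is not closed under union. Then there is a scenario set, with one uncertain parameter revealed by each event, on which some run of Algorithm 1 does not return a minimum sufficient set.*

**Proof.** Let $u\notin\mathcal C$ be a union of two members of $\mathcal C$. In particular, $u\ne\mathcal E$. Let $a_1,\dots,a_m$ be the inclusion-maximal members of $\mathcal C$ contained in $u$. Their union is $u$, so $m\ge2$.

Scenarios will be vectors indexed by $\mathcal E$, and an event differentiates two scenarios when they differ in that coordinate. Take the following $m+2$ scenarios:

- $r$ equals $0$ on $u$ and $-1$ elsewhere;
- $s$ equals $0$ on $u$ and $-2$ elsewhere;
- $v_i$ equals $0$ on $a_i$ and $i$ elsewhere, for $i=1,\dots,m$.

If $c\not\subseteq u$, all cuts of $c$ are singletons. If $c\subseteq u$, the only cut that is not a singleton is $\{r,s\}\cup\{v_i:c\subseteq a_i\}$. Hence the star centered at $r$ is sufficient, and it has $m+1$ edges.

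The first subset of $u$ that the algorithm visits is one of the $a_i$, say $a_1$. At that point $\mathcal N$ is empty, so the algorithm may connect $\{r,s,v_1\}$ by the edges $rv_1$ and $sv_1$. The output also connects each cut $\{r,s,v_i\}$ with $i\ge2$, and hence their union $\{r,s,v_2,\dots,v_m\}$. This requires at least $m$ further edges, for a total of at least $m+2$. ∎

For a concrete case, take

$$
\mathcal C=\{\emptyset,\{e\},\{f\},\{e,g\},\{f,g\},\{e,f,g\}\},\qquad u=\{e,f\}.
$$

Every permissible set is reached by adding one event at a time, and larger event sets give finer partitions. The algorithm may return the four edges $rv_1,sv_1,rv_2,sv_2$, none of which can be deleted. Yet the three edges $rs,rv_1,rv_2$ suffice. Here the choice made in one iteration does change the number of edges needed later.

## 5. Conclusions

The optimality of SNAC follows from one observation: every sufficient set contains disjoint parts that would complete the respective iterations of the algorithm. The proof covers arbitrary scenario sets, both kinds of uncertainty, all tie-breaking rules, and the sequential and parallel versions. It shows that closure of the permissible event sets under union is the condition the theorem depends on. For a fixed family of event sets, the running time is at most quadratic in the number of scenarios.

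## References

Apap, R.M., Grossmann, I.E., 2017. Models and computational strategies for multistage stochastic programming under endogenous and exogenous uncertainties. *Computers & Chemical Engineering* 103, 233–274.

Boland, N., Dumitrescu, I., Froyland, G., Kalinowski, T., 2016. Minimum cardinality non-anticipativity constraint sets for multistage stochastic programming. *Mathematical Programming* 157, 69–93.

Bonnet, É., Fălămaş, D.-E., Watrigant, R., 2019. Constraint generation algorithm for the minimum connectivity inference problem. arXiv:1908.09586.

Buchin, K., van Kreveld, M., Meijer, H., Speckmann, B., Verbeek, K., 2011. On planar supports for hypergraphs. *Journal of Graph Algorithms and Applications* 15, 533–549.

Chen, J., Komusiewicz, C., Niedermeier, R., Sorge, M., Suchý, O., Weller, M., 2015. Polynomial-time data reduction for the subset interconnection design problem. *SIAM Journal on Discrete Mathematics* 29, 1–25.

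Christian, B., Vinel, A., Zheng, Z., Cremaschi, S., 2019. A graph theoretic approach to non-anticipativity constraint generation in multistage stochastic programs with incomplete scenario sets. arXiv:1908.01792.

Colvin, M., Maravelias, C.T., 2008. A stochastic programming approach for clinical trial planning in new drug development. *Computers & Chemical Engineering* 32, 2626–2642.

Goel, V., Grossmann, I.E., 2006. A class of stochastic programs with decision dependent uncertainty. *Mathematical Programming* 108, 355–394.

Hooshmand, F., MirHassani, S.A., 2016. Efficient constraint reduction in multistage stochastic programming problems with endogenous uncertainty. *Optimization Methods and Software* 31, 359–376.
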